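# On unique stationary points and monotonicity in complex space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a proper convex cone $S$ in $\mathbb C^n$, $n\ge2$, and its truncations $D_r(e)=\{x\in S:\operatorname{re}(e,x)\le r\}$, where $e\in\operatorname{int}S^*$ and $r>0$. By a theorem of Nanda and Nanda, if $g$ is continuous and strictly monotone, then every translate $g+q$ has exactly one stationary point on every truncation. We ask whether this uniqueness forces $g$ to be monotone. For real-linear maps the answer is no on every proper cone. We prove that it is yes when $g$ is holomorphic near $S$ and $S$ is strictly convex, and in this case we determine all maps with the uniqueness property. For complex matrices the answer is yes on an open dense set of cones, and on the polyhedral cones in that set uniqueness is equivalent to strict monotonicity. On a residual set of cones, a complex matrix must be monotone as soon as each of its complementarity problems has at most one solution.

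## 1. Introduction

Throughout, $n\ge2$, the hermitian product $(x,y)$ on $\mathbb C^n$ is linear in $x$, and $\langle x,y\rangle=\operatorname{re}(x,y)$. The letter $S$ stands for a *proper* cone, that is, a closed convex cone which has interior points and contains no line. Its polar

$$S^*=\{y:\langle x,y\rangle\ge0\text{ for all }x\in S\}$$

is also proper. For $e\in\operatorname{int}S^*$ and $r>0$ the set

$$D_r(e)=\{x\in S:\langle e,x\rangle\le r\}$$

is compact and convex. We call $S$ *strictly convex* if every segment in $\partial S$ lies on a ray from the origin.

A map $g$ is *monotone* on $S$ if $\langle g(x)-g(y),x-y\rangle\ge0$ for $x,y\in S$, and *strictly monotone* if equality occurs only for $x=y$. A point $x$ of a convex set $D$ is a *stationary point* of $(D,g)$ if $\langle g(x),y-x\rangle\ge0$ for all $y\in D$. For $q\in\mathbb C^n$, the stationary points of $(S,g+q)$ are the solutions of the complementarity problem

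$$z\in S,\qquad g(z)+q\in S^*,\qquad\langle g(z)+q,z\rangle=0.\tag{1.1}$$

Lemke [8] and Eaves [1] approached (1.1) on the real orthant through a connected set of stationary points of the truncated problems, and Eaves asked when this set is unique and when it is arcwise connected. Nanda and Nanda [10] gave a sufficient condition for cones in $\mathbb C^n$. They showed that if $g$ is continuous and strictly monotone, then $(D_r(e),g)$ has exactly one stationary point, which depends continuously on $r$. Their hypothesis involves neither $e$ nor the constant term of $g$, so it yields the following property.

> **(U)** For all $q\in\mathbb C^n$, $e\in\operatorname{int}S^*$ and $r>0$, the pair $(D_r(e),g+q)$ has exactly one stationary point.

The argument of [10] would read the same in $\mathbb R^{2n}$. Our question is whether the complex structure contributes anything: *must a holomorphic map with property (U) be monotone?*

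Earlier work suggests that uniqueness is much weaker than monotonicity. On the orthant, the matrices for which (1.1) is uniquely solvable for every $q$ are the P-matrices (Samelson, Thrall and Wesler [12]). Unique solvability has been studied for nonlinear maps by Megiddo and Kojima [9], on polyhedra by Robinson [11], and on the circular cone by Yang and Yuan [15]. It is known to force monotonicity for special maps, such as self-adjoint maps on symmetric cones (Gowda, Sznajder and Tao [4]) and Lyapunov transformations on the semidefinite cone (Gowda and Song [3]). Lassonde [7] characterizes monotonicity by Minty variational inequalities, letting the domain run through all compact convex sets. In complex space, Scutari, Facchinei, Pang and Palomar [14] give derivative tests for monotonicity and sufficient conditions for uniqueness. We know of no earlier converse for all holomorphic maps, or all complex matrices, on one fixed cone.

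We prove such a converse for holomorphic maps on every strictly convex cone, as part of a necessary and sufficient condition for (U) (Theorem 3.1). For complex matrices the converse also holds on all smooth cones and on an open dense set of cones. On a dense set of polyhedral cones, strict monotonicity of a complex matrix is exactly equivalent to (U) (Theorems 3.2 and 3.3). On most cones, in the sense of Baire category, uniqueness in (1.1) for every $q$ already makes a complex matrix monotone. On these cones there are thus no complex analogues of the non-monotone P-matrices (Theorem 3.4). Finally, we show that the converse fails for real-linear maps on every proper cone, and for complex matrices on some cones (Theorem 3.5).

## 2. Preliminary results

For $x\in S$ put $N(x)=\{s\in S^*:\langle s,x\rangle=0\}$. A point $x\in\partial S\setminus\{0\}$ is *smooth* if $N(x)$ is a ray, and $S$ is *smooth* if all its nonzero boundary points are. At a smooth point we write $\nu_x$ for the unit vector in $N(x)$, and

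$$H_x=\{v:\langle v,\nu_x\rangle=0\},\qquad F_x=S\cap H_x.$$

We use the following standard facts [13]. Smooth points are dense in $\partial S$, and $\nu_x$ is continuous on the set of them. Near a smooth point $x$, the boundary is the graph over $H_x$ of a convex function with zero derivative at $x$. In particular, if $\langle u,\nu_x\rangle>0$, then $x+\tau u\in S$ for small $\tau>0$. If $S$ is strictly convex, then $F_x$ is the ray through $x$, and no nonempty relatively open part of $\partial S$ lies in a real hyperplane.

For a real-linear map $M$ we denote the adjoint by $M^*$ and put $Q_M(v)=\langle Mv,v\rangle$. If $M$ is complex-linear, then

$$Q_M(\zeta v)=|\zeta|^2Q_M(v)\qquad(\zeta\in\mathbb C).\tag{2.1}$$

In this section $g$ is continuously differentiable, in the real sense, on a neighbourhood of $S$. Stationary points on $D_r(e)$ always exist [10, Proposition 2.1], so (U) concerns only their uniqueness. The next proposition is the Lagrange multiplier rule for minimizing $\langle g(x)+q,\cdot\rangle$ over $D_r(e)$.

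**PROPOSITION 2.1.** *A point $x\in D_r(e)$ is stationary for $(D_r(e),g+q)$ if and only if*

$$g(x)+q=s-\lambda e\quad\text{with}\quad s\in N(x),\quad\lambda\ge0,\quad\lambda(r-\langle e,x\rangle)=0.$$

**LEMMA 2.2.** *Let $g$ have property (U), let $x\ne y$ be points of $S$, and let $s\in N(x)$, $t\in N(y)$. Then*

(i) *$g(x)-g(y)\ne s-t$;*

(ii) *$g(x)-g(y)\ne s-t+\mu e$ whenever $\mu\in\mathbb R$, $e\in\operatorname{int}S^*$ and $\langle e,x-y\rangle=0$.*

*In particular, a linear map with property (U) is invertible.*

Proof. If equality holds in (i), then $x$ and $y$ both solve (1.1) for $q=s-g(x)$. They are then stationary on any truncation containing them.

If equality holds in (ii), put $r=\langle e,x\rangle=\langle e,y\rangle>0$ and $q=s-|\mu|e-g(x)$. Then $g(y)+q=t-(|\mu|+\mu)e$, and both points are stationary by Proposition 2.1.

The last assertion follows from (i) with $s=t=0$, since $S$ has interior points. ∎

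The next lemma is the main step. It turns a tangent direction in which monotonicity fails into a truncation with two stationary points.

**LEMMA 2.3.** *Let $g$ have property (U), let $x$ be a smooth point, and put $M=g'(x)$. If $v\in H_x$ and $\langle Mv,y\rangle\ne0$ for all $y\in F_x\setminus\{0\}$, then $Q_M(v)\ge0$.*

Proof. Write $\nu=\nu_x$. The set $F_x\setminus\{0\}$ is convex. Replacing $v$ by $-v$ if necessary, we may therefore assume that $\langle Mv,\cdot\rangle$ is positive on it. The unit vectors $y\in S$ with $\langle Mv,y\rangle\le0$ then form a compact set on which $\langle\nu,\cdot\rangle$ is positive. Hence

$$Mv+a_0\nu\in\operatorname{int}S^*\quad\text{for some }a_0>0.\tag{2.2}$$

Since $\nu\in S^*$, there is an open neighbourhood $W$ of $Mv$ such that $w+a\nu\in\operatorname{int}S^*$ for all $w\in W$ and $a\ge a_0$.

Suppose that $Q_M(v)<0$. Fix $\varepsilon>0$ so small that $u=v+\varepsilon\nu$ satisfies $Mu\in W$ and $-Q_M(u)>a_0\varepsilon$. As $\langle u,\nu\rangle=\varepsilon>0$, for small $\tau>0$ we have $y=x+\tau u\in S$ and

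$$w:=\frac{g(y)-g(x)}{\tau}\in W,\qquad a:=-\frac{\langle w,u\rangle}{\varepsilon}>a_0.$$

Thus $e=w+a\nu$ belongs to $\operatorname{int}S^*$, and $\langle e,u\rangle=0$ by the choice of $a$. But $g(x)-g(y)=\tau a\nu-\tau e$, contrary to Lemma 2.2(ii). ∎

**LEMMA 2.4.** *Let $g$ have property (U), and let $x$ be a smooth point for which $F_x$ is a ray. If $M=g'(x)$ is complex-linear and $M^*x\notin\mathbb R\nu_x$, then $Q_M\ge0$ on $\mathbb C^n$.*

Proof. The functional $v\mapsto\langle Mv,x\rangle$ does not vanish identically on $H_x$. By Lemma 2.3, $Q_M\ge0$ on a dense subset of $H_x$, and so on $H_x$. Every complex line through $0$ meets the real hyperplane $H_x$ in a nonzero vector. Now apply (2.1). ∎

**LEMMA 2.5.** *If $g$ has property (U), then the smooth points $x$ with $g'(x)^*x\notin\mathbb R\nu_x$ are dense in $\partial S$.*

Proof. Otherwise there is a nonempty relatively open set $W\subset\partial S\setminus\{0\}$ such that

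$$\langle g'(y)v,y\rangle=0\quad\text{for all smooth }y\in W\text{ and all }v\in H_y.\tag{2.3}$$

Taking $v=y$ and using the density of smooth points, we get $\langle g'(y)y,y\rangle=0$ throughout $W$.

Fix a smooth point $x\in W$. Choose $t>1$ and a neighbourhood $W'$ of $x$ in $\partial S$ such that $\tau y\in W$ for $y\in W'$ and $1\le\tau\le t$. For such $y$ and $\tau$,

$$\frac{d}{d\tau}\langle g(\tau y),y\rangle=\tau^{-2}\langle g'(\tau y)\tau y,\tau y\rangle=0.$$

Hence the $C^1$ function $\psi(y)=\langle g(ty)-g(y),y\rangle$ vanishes on $W'$. Its derivative at $x$ must therefore vanish on $H_x$, that is,

$$\langle g'(tx)v,tx\rangle-\langle g'(x)v,x\rangle+\langle g(tx)-g(x),v\rangle=0\qquad(v\in H_x).$$

The point $tx$ is smooth and $H_{tx}=H_x$, so the first two terms are zero by (2.3). Consequently $g(tx)-g(x)\in\mathbb R\nu_x=N(tx)-N(x)$, contrary to Lemma 2.2(i). ∎

**LEMMA 2.6.** *Let $g$ be holomorphic near $S$ and monotone on $S$. If $\langle g'(z_0)v,v\rangle=0$ for some $z_0\in\operatorname{int}S$, then $g'(z)v$ is independent of $z\in S$.*

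Proof. The holomorphic function $(g'(z)v,v)$ has nonnegative real part on $\operatorname{int}S$, and this real part vanishes at $z_0$. By the open mapping theorem it vanishes identically. Since $g'(z)+g'(z)^*$ is positive semidefinite, we get $g'(z)v=-g'(z)^*v$. The left side is holomorphic and the right side is antiholomorphic, so both are constant. ∎

Let $\mathcal C$ be the set of proper cones in $\mathbb C^n$, metrized by the Hausdorff distance between their intersections with the closed unit ball. Cutting by a hyperplane identifies $\mathcal C$ locally with the space of convex bodies with interior points in $\mathbb R^{2n-1}$. Thus $\mathcal C$ is a Baire space, the polyhedral cones are dense in it, and so are the cones which are both smooth and strictly convex (see [6], [13]). If $S_k\to S$, then the nearest point maps $\Pi_{S_k}$ converge to $\Pi_S$ uniformly on bounded sets.

**LEMMA 2.7.** *Let $S_k\to S$ in $\mathcal C$, and let $x$ be a smooth point of $S$. There are smooth points $x_k$ of $S_k$ which tend to $x$ and whose unit normals tend to $\nu_x$.*

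Proof. For large $k$, any given ball about $x$ meets both $S_k$ and its complement, and hence meets $\partial S_k$. So there are smooth points $x_k\to x$. Every limit point of their unit normals is a unit vector in $N(x)$, and therefore equals $\nu_x$. ∎

For a real subspace $L$, let $\pi_L$ be the orthogonal projection onto $L$ with respect to $\langle\cdot,\cdot\rangle$, and let $\Delta_L(M)$ be the real determinant of $\pi_LM|_L$. It has the sign of $\det[\langle Mu_j,u_l\rangle]$ for any basis $(u_j)$ of $L$.

**LEMMA 2.8.** *Let $S$ be smooth and strictly convex, and let $M$ be a complex matrix which is not monotone. Then there are a point $x\in\partial S\setminus\{0\}$ and a real subspace $L$ with $x\in L\subset H_x$ and $\Delta_L(M)<0$.*

Proof. Write $Q=Q_M$. If $Q(x)<0$ at a boundary point, take $L=\mathbb Rx$. Assume then that $Q\ge0$ on $\partial S$.

We claim that $Q>0$ on a dense subset of $\partial S$. Suppose instead that $Q$ vanishes on a nonempty relatively open set $W\subset\partial S\setminus\{0\}$. Since $M+M^*\ne0$ and $W$ lies in no hyperplane, the gradient of $Q$ is nonzero at some $y\in W$. Near $y$, both $W$ and $\{Q=0\}$ are topological manifolds of dimension $2n-1$. By invariance of domain, $W$ contains a neighbourhood of $y$ in $\{Q=0\}$. By (2.1), it then contains $(1+it)y$ for all small real $t$. This contradicts strict convexity and proves the claim.

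Choose $v$ with $Q(v)<0$. The connected set $\mathbb Cv\setminus\{0\}$ misses $\partial S$ and is not contained in $S$, so $\mathbb Cv\cap S=\{0\}$. By separation there is an $e\in\operatorname{int}S^*$ with $(v,e)=0$. The circle $\{\zeta e:|\zeta|=1\}$ contains $e$ and $-e$, and so meets $\partial S^*$. Since $S$ is smooth, we obtain a nonzero boundary point $x_0$ with $(v,\nu_{x_0})=0$.

Take a boundary point $x$ with $Q(x)>0$, so close to $x_0$ that $u=v-(v,\nu_x)\nu_x$ satisfies $Q(u)<0$. Then $\mathbb Cu\subset H_x$. Multiplying $u$ by a scalar of modulus one, we may assume that $\langle Mu,x\rangle=0$. The vectors $x$ and $u$ are independent, because $Q$ has opposite signs at them. For $L=\mathbb Rx+\mathbb Ru$, the determinant $\Delta_L(M)$ has the sign of $Q(x)Q(u)<0$. ∎

## 3. The main theorems

We begin with nonlinear maps.

**THEOREM 3.1.** *Let $S$ be a strictly convex proper cone in $\mathbb C^n$, $n\ge2$, let $g$ be holomorphic on a neighbourhood of $S$, and fix $z_0\in\operatorname{int}S$. Then $g$ has property (U) if and only if the following three conditions hold:*

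(i) *$g$ is monotone on $S$;*

(ii) *$g'(z_0)$ is invertible, and $\langle g'(z_0)^{-1}e,e\rangle>0$ for all $e\in\operatorname{int}S^*$;*

(iii) *$g(tx)-g(x)\notin N(x)-N(x)$ for all $x\in\partial S\setminus\{0\}$ and $t>1$.*

Proof. Suppose that (U) holds. By Lemmas 2.4 and 2.5 and continuity,

$$\langle g'(x)v,v\rangle\ge0\qquad(x\in\partial S,\ v\in\mathbb C^n).\tag{3.1}$$

Let $z\in\operatorname{int}S$ and $e\in\operatorname{int}S^*$. Since $n\ge2$, there is a $u\ne0$ with $(u,e)=0$. The plane domain

$$\Omega=\{\zeta\in\mathbb C:z+\zeta u\in\operatorname{int}S\}$$

contains $0$, and it is bounded because $\langle e,z+\zeta u\rangle$ is constant. For fixed $v$, the function $\zeta\mapsto\langle g'(z+\zeta u)v,v\rangle$ is harmonic near $\overline\Omega$, and by (3.1) it is nonnegative on $\partial\Omega$. The minimum principle gives $\langle g'(z)v,v\rangle\ge0$. Integration along segments now proves (i).

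Condition (iii) follows from Lemma 2.2(i). In the presence of (i), condition (ii) fails exactly when there is a $v\ne0$ with

$$\langle g'(z_0)v,v\rangle=0,\qquad g'(z_0)v\in\{0\}\cup\operatorname{int}S^*.\tag{3.2}$$

For such a $v$, Lemma 2.6 gives $g(z_0+\tau v)-g(z_0)=\tau g'(z_0)v$ for small $\tau>0$. This contradicts part (i) or part (ii) of Lemma 2.2. Hence (ii) holds.

Conversely, assume (i)–(iii), and suppose that some pair $(D_r(e),g+q)$ has two stationary points. The stationary points of a continuous monotone map form a convex set [2, Theorem 2.3.5], so there is a segment of them.

If this segment lies in $\partial S$, it lies on a ray. It then contains nonzero points $x$ and $tx$ with $t>1$ and $\langle e,tx\rangle<r$. By Proposition 2.1, both $g(x)+q$ and $g(tx)+q$ belong to $N(x)$, contrary to (iii).

Otherwise the segment contains distinct points $x,y\in\operatorname{int}S$. Proposition 2.1 gives $g(x)-g(y)=\mu e$ for some real $\mu$. Put $v=x-y$. Adding the two stationarity inequalities, we obtain

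$$\int_0^1\langle g'(y+\tau v)v,v\rangle\,d\tau=\langle g(x)-g(y),v\rangle\le0.$$

The integrand is nonnegative, so it vanishes. By Lemma 2.6, $g'(z_0)v=\mu e$ and $\langle g'(z_0)v,v\rangle=0$. Thus $v$ or $-v$ satisfies (3.2), contrary to (ii). ∎

In particular, for $S$ and $g$ as in the theorem, $g$ is monotone on $S$ if and only if $g+\varepsilon I$ has property (U) for every $\varepsilon>0$.

For matrices, one suitable boundary ray is enough.

**THEOREM 3.2.** *Suppose that the proper cone $S$ has a smooth point $x$ for which $F_x$ is a ray; this is so whenever $S$ is smooth or strictly convex. Then every complex matrix $M$ with property (U) on $S$ is monotone.*

Proof. A strictly convex cone has such a point by the density of smooth points. For a smooth cone, take an exposed point of a compact base.

Put $\nu=\nu_x$ and $B=M^{-1}$. By Lemma 2.4 it suffices to exclude the case $M^*x\in\mathbb R\nu$. In that case $B^*\nu\in\mathbb Rx$, and so $Q_B(\nu)=0$.

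The form $Q_B$ has no zero $e\in\operatorname{int}S^*$. Indeed, $v=Be$ would satisfy $Mv=e$ and $\langle e,v\rangle=0$, and Lemma 2.2(ii) would fail for two interior points differing by a small multiple of $v$. Hence $\sigma Q_B\ge0$ on $S^*$ for some sign $\sigma$.

Differentiating $\sigma Q_B$ at its zero $\nu$ in the directions of $S^*$, we find that $\sigma(B+B^*)\nu\in S$. This vector is orthogonal to $\nu$, so it lies in $F_x\subset\mathbb Rx$. Therefore $B\nu\in\mathbb Rx$, and so $Mx\in\mathbb R\nu$. This contradicts Lemma 2.2(i) for the points $2x$ and $x$. ∎

No polyhedral cone satisfies the hypothesis of Theorem 3.2. To reach these cones we let the boundary point depend on the direction being tested. Put

$$\beta_{v,w}(y,\nu)=\operatorname{im}\big[(w,y)\overline{(v,\nu)}\big].$$

**DEFINITION.** Let $\mathcal G$ be the set of cones $S\in\mathcal C$ with the following property: for all nonzero $v,w\in\mathbb C^n$ there is a smooth point $x$ of $S$ such that $\beta_{v,w}(y,\nu_x)\ne0$ for every $y\in F_x\setminus\{0\}$.

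By homogeneity it is enough to test unit vectors $v$ and $w$.

**THEOREM 3.3.** *The set $\mathcal G$ is open and dense in $\mathcal C$. If $S\in\mathcal G$, every complex matrix with property (U) on $S$ is monotone. The polyhedral members of $\mathcal G$ are also dense in $\mathcal C$, and on each of them a complex matrix has property (U) if and only if it is strictly monotone.*

Proof. Let $S\in\mathcal G$, let $M$ have property (U), and let $v\ne0$. Then $w=Mv\ne0$. Choose $x$ as in the definition and put $u=i\,\overline{(v,\nu_x)}\,v$. Direct calculation gives

$$\langle u,\nu_x\rangle=0,\qquad\langle Mu,y\rangle=-\beta_{v,w}(y,\nu_x).$$

So $u\ne0$, and Lemma 2.3 gives $Q_M(u)\ge0$. By (2.1), $Q_M(v)\ge0$.

Suppose moreover that $S$ is polyhedral and that $Q_M(v)=0$, so that $Q_M(u)=0$. As in (2.2), after a possible change of sign of $u$, the vector $e=Mu+a\nu_x$ lies in $\operatorname{int}S^*$ for some $a>0$. It satisfies $\langle e,u\rangle=0$. The smooth point $x$ lies in the relative interior of a facet, so $y=x+\tau u\in S$ for small $\tau>0$. Then $Mx-My=\tau a\nu_x-\tau e$, contrary to Lemma 2.2(ii). Hence $M$ is strictly monotone. The reverse implication is the result of [10, Theorem 3.2] recalled in Section 1.

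We next show that $\mathcal G$ is open. Suppose that $S_k\to S\in\mathcal G$ and that the defining property fails for $S_k$ at unit vectors $v_k,w_k$. We may assume that $v_k\to v$ and $w_k\to w$. Choose $x$ for $S,v,w$, and take smooth points $x_k$ with normals $\nu_k$ as in Lemma 2.7. There are unit vectors $y_k\in S_k$ with

$$\langle y_k,\nu_k\rangle=0,\qquad\beta_{v_k,w_k}(y_k,\nu_k)=0.$$

A limit point $y$ of $(y_k)$ lies in $F_x\setminus\{0\}$ and satisfies $\beta_{v,w}(y,\nu_x)=0$. This contradicts the choice of $x$.

To prove density, consider the polyhedral cones $P\in\mathcal C$ having $2n+1$ extreme rays of which any $2n$ are linearly independent over $\mathbb R$. These cones are dense. Indeed, a strictly convex cone is approximated by cones generated by finitely many of its boundary rays, all of which remain extreme. The rays can be chosen successively in general position, because each hyperplane meets the boundary in a nowhere dense set.

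Fix such a $P$ and strictly convex cones $S_k\to P$. Suppose that no $S_k$ belongs to $\mathcal G$. Then there are unit vectors $v_k,w_k$ such that $\beta_{v_k,w_k}(x,\nu_x)=0$ at every smooth point $x$ of $S_k$. Passing to a subsequence and using Lemma 2.7, we get unit vectors $v,w$ with $\beta_{v,w}(x,\nu_x)=0$ at every smooth point of $P$. Now

$$\beta_{v,w}(y,\nu)=\langle Ay,\nu\rangle,\qquad\text{where }Ay=i(y,w)v.$$

We finish with the eigenvector argument used for Lyapunov-like maps of polyhedral cones by Gowda and Tao [5]. The map $A$ leaves the real span of every facet of $P$ invariant. The line through an extreme ray is an intersection of such spans, so it is invariant too. Thus $A$ has $2n+1$ eigenvectors with real eigenvalues, any $2n$ of them independent over $\mathbb R$. Expressing one of them through the others shows that all these eigenvalues coincide, so $A$ is a real multiple of $I$. This is impossible, since $A$ has complex rank one and $n\ge2$.

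Hence $P$ lies in the closure of $\mathcal G$, and $\mathcal G$ is dense. As $\mathcal G$ is also open, its polyhedral members are dense. ∎

On most cones the truncations can be dispensed with.

**THEOREM 3.4.** *There is a dense $G_\delta$ subset $\mathcal R$ of $\mathcal C$ with the following property. If $S\in\mathcal R$ and $M$ is a complex matrix such that (1.1), with $g=M$, has at most one solution for every $q$, then $M$ is monotone.*

Proof. We use the normal map

$$\Phi_{S,M}(z)=M\Pi_Sz+z-\Pi_Sz$$

and its orientation, as Robinson [11] does for polyhedra. If $\Phi_{S,M}(z)=-q$, then $x=\Pi_Sz$ solves (1.1) and $z=x-Mx-q$. So the hypothesis on $M$ makes $\Phi_{S,M}$ injective.

Call the pair $(S,M)$ *folded* if the Brouwer degree $\deg(\Phi_{S,M},B,p)$ is negative for some open ball $B$ and some $p\notin\Phi_{S,M}(\partial B)$. We need three observations.

(a) The folded pairs form an open set, because the degree is stable under small uniform perturbations on $\overline B$.

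(b) If $\Phi_{S,M}$ is injective, then $(S,M)$ is not folded. An injective continuous map of $\mathbb R^{2n}$ into itself has the same local degree at every point. On $\operatorname{int}S$ our map equals $M$, which is then invertible and has real determinant $|\det M|^2>0$. So all the degrees in question are $0$ or $1$.

(c) If a polyhedral cone $P\in\mathcal C$ has a face whose real span $L$ satisfies $\Delta_L(M)<0$, then $(P,M)$ is folded. Indeed, the sum of the relative interiors of the face and of its outer normal cone is a nonempty open set on which $\Pi_P=\pi_L$. There $\Phi_{P,M}=M\pi_L+I-\pi_L$, a linear map of determinant $\Delta_L(M)$.

For $k\ge1$ let $\mathcal M_k$ be the compact set of complex matrices with $\|M\|\le1$ and $\min_{\|v\|=1}Q_M(v)\le-1/k$. Let $\mathcal R_k$ be the set of cones $S$ such that $(S,M)$ is folded for every $M\in\mathcal M_k$. By (a) and compactness, $\mathcal R_k$ is open.

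To see that $\mathcal R_k$ is dense, fix a smooth strictly convex cone $S_0$. By Lemma 2.8 and compactness, there are finitely many unit vectors $x_j\in\partial S_0$ and subspaces $L_j$, with $x_j\in L_j\subset H_{x_j}$, such that

$$\max_{M\in\mathcal M_k}\ \min_j\ \Delta_{L_j}(M)<0.\tag{3.3}$$

We may assume that the $x_j$ are distinct. For if $x_j'$ is a unit boundary vector near $x_j$, a real rotation near the identity takes $x_j$ to $x_j'$ and $\nu_{x_j}$ to $\nu_{x_j'}$, and applying it to $L_j$ preserves (3.3). Adjoin further distinct unit boundary vectors $x_j$, with $L_j=\mathbb Rx_j$, until the cone generated by all the $x_j$ is as close to $S_0$ as we wish.

Choose for each $j$ a basis $E_j$ of $L_j$ consisting of vectors within $\delta$ of $x_j$, and let $P$ be the cone generated by $\bigcup_jE_j$. For small $\delta$ it is proper and close to $S_0$. By strict convexity, $\langle\nu_{x_j},x_l\rangle>0$ for $l\ne j$. Thus, for small $\delta$, the functional $\langle\nu_{x_j},\cdot\rangle$ vanishes on $E_j$ and is positive on every other $E_l$. So $E_j$ generates a face of $P$ with span $L_j$. By (3.3) and (c), $P\in\mathcal R_k$.

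Put $\mathcal R=\bigcap_k\mathcal R_k$, which is a dense $G_\delta$ set by Baire's theorem. The hypothesis on $M$ is unchanged by positive scaling, and every non-monotone matrix has a positive multiple in some $\mathcal M_k$. The theorem now follows from (b). ∎

It remains to show that the hypotheses cannot simply be removed. Property (U) and Proposition 2.1 make sense in any real euclidean space.

**THEOREM 3.5.** (i) *On every proper cone in $\mathbb C^n$, some real-linear map has property (U) and is not monotone.*

(ii) *If $K$ is a proper cone in $\mathbb R^n$, $n\ge2$, then on $K+iK$ some complex matrix has property (U) and is not monotone.*

Proof. Let $K$ be a proper cone in $\mathbb R^m$, $m\ge2$. We construct a non-monotone real matrix $M$ such that $M\oplus\dots\oplus M$ has property (U) on $K\times\dots\times K$, for any number of factors. One factor with $m=2n$ gives (i). Two factors with $m=n$ give (ii), since $M\oplus M$ is the complex-linear extension of $M$.

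Take orthogonal unit vectors $a,b$ with $a\in\operatorname{int}K$, and put

$$Mv=(1-\varepsilon)v-\langle v,a\rangle a+\langle v,a\rangle b-\langle v,b\rangle a.$$

Then $Q_M(v)=(1-\varepsilon)\|v\|^2-\langle v,a\rangle^2$, so $M$ is not monotone for $\varepsilon>0$. As $\varepsilon\to0$, the unit vectors $v$ with $Q_M(v)\le0$ and $\langle v,a\rangle\ge0$ tend uniformly to $a$, and their images $Mv$ tend to $b$. Being nonzero and orthogonal to an interior point of $K$, the vector $b$ lies outside the closed set $-K^*$. We can therefore fix $\varepsilon>0$ so that every $v\ne0$ with $Q_M(v)\le0$ satisfies, after a possible change of sign,

$$v\in\operatorname{int}K,\qquad Mv\notin-K^*.\tag{3.4}$$

Suppose that $x=(x_j)$ and $y=(y_j)$ are distinct stationary points for the same $q$, $e=(e_j)$ and $r$, with multipliers $\lambda$ and $\mu$. Put $v_j=x_j-y_j$ and $\kappa=\lambda-\mu$. By Proposition 2.1,

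$$Mv_j=s_j-t_j-\kappa e_j,\qquad s_j\in N(x_j),\quad t_j\in N(y_j),$$

and

$$\sum_j\kappa\langle e_j,v_j\rangle=\lambda(r-\langle e,y\rangle)+\mu(r-\langle e,x\rangle)\ge0.$$

Hence there is a $j$ with $v_j\ne0$ and $\kappa\langle e_j,v_j\rangle\ge0$. For this $j$,

$$Q_M(v_j)=-\langle s_j,y_j\rangle-\langle t_j,x_j\rangle-\kappa\langle e_j,v_j\rangle\le0.$$

Interchanging $x$ and $y$ if necessary, we may assume that $v_j$ satisfies (3.4). Then $\langle e_j,v_j\rangle>0$, so $\kappa\ge0$. Also $x_j=y_j+v_j\in\operatorname{int}K$, so $s_j=0$. Thus $Mv_j=-t_j-\kappa e_j\in-K^*$, contrary to (3.4). ∎

Our last example shows that in Theorem 3.1 monotonicity cannot be improved to strict monotonicity, and that (U) cannot be weakened to uniqueness in (1.1).

**EXAMPLE 3.6.** Let $S$ be strictly convex. Choose a unit vector $c$ in $\operatorname{int}S\cap\operatorname{int}S^*$, which is nonempty by separation, and a unit vector $a$ with $(a,c)=0$. Then $\mathbb Ca$ meets $S$ and $S^*$ only at $0$. The unitary matrix

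$$M_0v=v+(i-1)(v,a)a$$

has $Q_{M_0}(v)=\|v\|^2-|(v,a)|^2$, which vanishes exactly on the invariant line $\mathbb Ca$. So $M_0$ satisfies (i)–(iii) of Theorem 3.1. It has property (U) but is not strictly monotone.

Now let $S=S^*=\{z:\sqrt2\,\langle z,c\rangle\ge\|z\|\}$ be the circular cone with axis $c$, and put $Jz=2\langle z,c\rangle c-z$. Then $\langle Jz,z\rangle\ge0$ on $S\cup(-S)$. At a nonzero boundary point $x$ we have $\langle Jx,x\rangle=0$ and $N(x)=\mathbb R_+Jx$. We claim that for small $\varepsilon>0$, the non-monotone matrix $M=M_0-\varepsilon I$ gives at most one solution of (1.1) for every $q$.

Suppose that $x\ne y$ are solutions, and scale $x,y,q$ so that $v=x-y$ is a unit vector. Then $Mv=s-t$ with $s\in N(x)$ and $t\in N(y)$, so $-\varepsilon\le Q_M(v)\le0$. Hence $v$ lies within $\sqrt\varepsilon$ of $\mathbb Ca$. It follows that $\langle Jv,v\rangle$ and $\langle JMv,Mv\rangle$ both tend to $-1$, uniformly, as $\varepsilon\to0$.

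For small $\varepsilon$, therefore, neither $v$ nor $Mv$ lies in $S\cup(-S)$, and so $x,y,s,t$ are all nonzero. Write $s=\alpha Jx$, $t=\alpha'Jy$ and $\gamma=\langle Jx,y\rangle$. Then

$$\varepsilon^2\ge Q_M(v)^2=(\alpha+\alpha')^2\gamma^2\ge4\alpha\alpha'\gamma^2=\langle Jv,v\rangle\langle JMv,Mv\rangle.$$

The right side tends to $1$, so this is impossible for small $\varepsilon$.
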